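\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\cA{\mathcal{A}}
\def\bH{\mathbf{H}}
\def\bT{\mathbf{T}}

\title[Global stability and coexistence in TB-HIV/AIDS models]{Global stability and a coexistence threshold for TB and HIV/AIDS models with disease-induced death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary: 92D30; Secondary: 34D23, 34C23, 93C15.}
\keywords{Tuberculosis, HIV, coinfection, staged progression, standard incidence, global stability, uniform persistence.}

\begin{document}

\begin{abstract}
We study the TB-HIV/AIDS model of Silva and Torres, keeping standard incidence and disease-induced deaths. Its HIV part is treated within the family of models with $n$ infected classes, one entry class and arbitrary transitions and infectivities. If $n\le 3$ and the entry class has the lowest mortality, the endemic equilibrium is globally asymptotically stable whenever it exists. The bound is sharp: for every $n\ge4$, a classical staged-progression model can have an unstable endemic equilibrium or periodic solutions. We also prove global stability for the TB part, the model of Castillo-Chavez and Feng, for every degree of partial immunity and every TB death rate. For the full model we deduce an explicit threshold. Above one, both diseases persist under every time-dependent choice of the two treatment controls. Below one, a constant choice makes an equilibrium free of at least one disease locally asymptotically stable.
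\end{abstract}

\maketitle

\section{Introduction}

Tuberculosis (TB) and the human immunodeficiency virus (HIV) both shorten life, and each changes the course of the other. Models of the joint epidemic therefore include disease-induced deaths. They usually also take the force of infection proportional to the infectious \emph{fraction} of the population, which is called standard incidence (see, e.g., \cite{Bhunu,Roeger,Sharomi}).

Silva and Torres \cite{ST} proposed such a model, with eleven compartments and two controls for the treatment of coinfected individuals. Its HIV part is now known as the SICA model, and its TB part is the model of Castillo-Chavez and Feng \cite{CF}. They found that the larger of the two basic reproduction numbers decides the local stability of the disease-free equilibrium. This number does not involve the controls. It tells neither whether the two diseases persist together, nor whether treatment can prevent this. To answer these questions we first determine the global dynamics of the two sub-models.

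For bilinear incidence and no reinfection, the endemic equilibrium is globally stable with any number of infected classes (see Guo and Li \cite{GL}, and the general theorems in \cite{EM,GLS}). The Lyapunov functions used there do not account for a total population that varies with the disease. Staged-progression models with standard incidence were studied, e.g., in \cite{HLS,McC}, and Thieme and Castillo-Chavez \cite{TC} showed that stability can be lost when infectivity depends on a continuous age of infection. For the SICA model, Silva and Torres proved global stability in the absence of AIDS-induced death \cite{ST17,ST20}. The stability of the TB model was investigated in \cite{CF,FHC}, but we know of no global result on its endemic equilibrium that allows both partial immunity and TB-induced death.

In this paper we prove three results.
\begin{enumerate}
\item Consider an HIV model with standard incidence in which new infections enter one class, whose mortality is the lowest among the infected classes. With at most three infected classes, the endemic equilibrium is always globally stable (Theorem~\ref{thm:hiv}). With four or more, it need not be (Theorem~\ref{thm:hopf}). The positive part covers the acute--chronic--AIDS model with any amelioration rates, the SICA model, and models with cyclic transitions.
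\item The endemic equilibrium of the Castillo-Chavez--Feng model is globally stable whenever it exists, provided that recovered individuals are no more susceptible than those never infected (Theorem~\ref{thm:tb}).
\item Under the same proviso, and apart from a borderline case, one explicit number decides whether TB and HIV persist together under all admissible controls (Theorem~\ref{thm:full}).
\end{enumerate}
The stability proofs combine the Volterra function used in \cite{GL} with storage functions in the sense of Willems \cite{Willems}. For HIV, the main step is a relative entropy between the total population and a corrected susceptible population. It reduces the problem to an inequality saying that deaths are positively correlated with prevalence beyond the first stage of infection.

Section~\ref{sec:model} recalls the model and collects some tools. The sub-models are treated in Section~\ref{sec:sub} and the full model in Section~\ref{sec:full}. Section~\ref{sec:num} gives an example, and Section~\ref{sec:end} lists what remains open.

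\section{Model formulation and basic properties}
\label{sec:model}

Besides the susceptible class $S$, the model of \cite{ST} has three classes without HIV: latent TB ($L_T$), active TB ($I_T$) and recovered ($R$). Individuals with HIV only are pre-AIDS ($I_H$), under treatment ($C_H$) or have AIDS ($A$). The classes $L_{TH}$, $I_{TH}$, $R_H$ are the HIV-positive counterparts of $L_T$, $I_T$, $R$, and $A_T$ contains those with AIDS and active TB. With $N$ the total population, the forces of infection are
\begin{align*}
\lambda_T&=\beta_1(I_T+I_{TH}+A_T)/N,\\
\lambda_H&=\beta_2\left[I_H+I_{TH}+L_{TH}+R_H+\eta_CC_H+\eta_A(A+A_T)\right]/N,
\end{align*}
and the equations are
\begin{equation}
\label{full}
\begin{cases}
\dot S=\Lambda-(\lambda_T+\lambda_H+\mu)S,\\
\dot L_T=\lambda_T(S+\beta_1'R)-C_4L_T,\\
\dot I_T=k_1L_T-(C_5+\delta\lambda_H)I_T,\\
\dot R=\tau_1L_T+\tau_2I_T-(\beta_1'\lambda_T+\lambda_H+\mu)R,\\
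\dot I_H=\lambda_H(S+R)-(C_1+\psi\lambda_T)I_H+\alpha_1A+\omega_1C_H,\\
\dot A=\rho_1I_H+\omega_2R_H-C_2A,\\
\dot C_H=\phi I_H+u_1\rho_2I_{TH}+r\tau_3L_{TH}-C_3C_H,\\
\dot L_{TH}=\beta_2'\lambda_TR_H-C_6L_{TH},\\
\dot I_{TH}=\delta\lambda_HI_T+\psi\lambda_TI_H+\alpha_2A_T+k_2L_{TH}-C_7I_{TH},\\
\dot R_H=u_2\rho_2I_{TH}+(1-r)\tau_3L_{TH}-(\beta_2'\lambda_T+C_9)R_H,\\
\dot A_T=u_0\rho_2I_{TH}-C_8A_T.
\end{cases}
\end{equation}
Here $u_0=1-u_1-u_2$ and
\[
\begin{array}{lll}
C_1=\rho_1+\phi+\mu,& C_2=\alpha_1+d_A+\mu,& C_3=\omega_1+\mu,\\
C_4=k_1+\tau_1+\mu,& C_5=\tau_2+d_T+\mu,& C_6=k_2+\tau_3+\mu,\\
C_7=\rho_2+d_T+\mu,& C_8=\alpha_2+d_{TA}+\mu,& C_9=\omega_2+\mu.
\end{array}
\]
We assume $d_T,d_A,d_{TA},\eta_C\ge0$ and $r,\beta_1'\in[0,1]$. All other parameters are positive.

The controls $u_1$ and $u_2$ are the fractions of $I_{TH}$ treated for both diseases and for TB only. An \emph{admissible control} is a measurable function $u=(u_1,u_2)$ with values in a fixed compact convex polygon $\Delta\subset\{u\ge0,\ u_1+u_2\le1\}$. The control set of \cite{ST} is the triangle $u\ge0$, $u_1+u_2\le0.95$. We allow $\Delta$ to be a point, which gives the uncontrolled model.

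Below, $|v|$ is the sum of the entries of a vector $v\ge0$, and $v>0$ means that all entries are positive. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative.

\subsection{Boundedness and compact invariant sets}

Every model in this paper preserves nonnegativity and satisfies $\Lambda-(\mu+\bar d)N\le\dot N\le\Lambda-\mu N$, where $\bar d$ is the largest disease-induced death rate. Every nonnegative solution with $N(0)>0$ therefore enters the compact, positively invariant set $\Omega$ of nonnegative states with
\[
\frac{\Lambda}{2(\mu+\bar d)}\le N\le\frac{2\Lambda}{\mu}.
\]
We work in $\Omega$.

Let $\cK\subset\Omega$ be a nonempty compact set, invariant in both directions of time for an autonomous model. For continuous functions $f_1,f_2$ on $\cK$ we write
\[
f_1\preceq f_2\quad\text{if}\quad f_1\le f_2+\dot\Psi
\]
for some $\Psi$ that is continuous on $\cK$ and continuously differentiable along solutions. We write $f_1\simeq f_2$ if equality holds. These relations are transitive, and can be added and multiplied by nonnegative constants.

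A stable linear system forced by a continuous function on $\cK$ has exactly one solution that is bounded for all $t\in\mathbb R$. It is an integral over the past, and hence again a continuous function on $\cK$. Similarly, if $T>0$, $c$ is a constant and a bounded function satisfies $T\dot f\ge c-f$ on $\mathbb R$, then $f\ge c$.

\begin{lemma}
\label{lem:inv}
Let $E$ be an equilibrium.
\begin{enumerate}
\item[(a)] Suppose that $\mathcal D\ge0$ and $\mathcal D\preceq0$ on $\cK$, and that $\mathcal D$ vanishes identically along no entire solution in $\cK$ other than $E$. Then $\cK=\{E\}$.
\item[(b)] If a compact neighborhood of $E$ in $\Omega$ contains no negative half-orbit other than $E$, then $E$ is locally asymptotically stable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\dot\Psi\ge\mathcal D$. Along a solution in $\cK$, $\Psi$ is monotone. It is thus constant on each of the two limit sets, so $\mathcal D$ vanishes there and both sets equal $\{E\}$. Hence $\Psi$ has equal limits at $\pm\infty$, and $\mathcal D$ vanishes along the solution.

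(b) Suppose that solutions starting arbitrarily near $E$ leave a small closed ball around $E$. Their first exit times tend to infinity, so a limit of exit points has its negative half-orbit in the ball. This is excluded, and $E$ is stable. The $\omega$-limit set of a solution staying in the ball consists of entire orbits, and so equals $\{E\}$.
\end{proof}

\subsection{Persistence}

Let $H$ be a sub-vector of the state $x$ such that $\dot H=\cA(x,u)H$, with $\cA$ continuous and Metzler. Assume that the vector field does not depend on $u$ when $H=0$. An equilibrium $E$ with $H=0$ is called \emph{repelling} if there are a row vector $h>0$ and $\varepsilon>0$ with $h\cA(E,u)\ge\varepsilon h$ for all $u\in\Delta$. The following lemma adapts a classical persistence argument (see \cite{Hutson,Thieme}) to controlled systems.

\begin{lemma}
\label{lem:pers}
Let $\mathcal C\subset\Omega$ be compact, and let every solution starting in $\mathcal C\cap\{H=0\}$ converge to a repelling equilibrium. Then there is $\varepsilon_0>0$ such that $\liminf_{t\to\infty}|H(t)|\ge\varepsilon_0$ for every admissible control and every solution with $H(0)\ne0$ that eventually stays in $\mathcal C$.
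\end{lemma}

\begin{proof}
There is $c>0$ with $\frac{d}{dt}|H|\ge-c|H|$ in $\Omega$. Take $x_0\in\mathcal C\cap\{H=0\}$. After some time $t_0$ its solution lies in an open set where $h\cA(x,u)\ge\varepsilon h/2$ for all $u$. Choose $t_1>t_0$ with
\[
(\min_i h_i)\,e^{-ct_0+\varepsilon(t_1-t_0)/2}\ge2\max_i h_i.
\]
By Gronwall's inequality, solutions starting near $x_0$ lie in that open set during $[t_0,t_1]$, whatever the control. They satisfy $|H(t_1)|\ge2|H(0)|$.

By compactness there are $\varepsilon_1,\bar t>0$ such that, from any point of $\mathcal C$ with $0<|H|\le\varepsilon_1$, the value of $|H|$ doubles within time $\bar t$. A solution staying in $\mathcal C$ therefore reaches $|H|\ge\varepsilon_1$, and each later excursion below $\varepsilon_1$ lasts at most $\bar t$. Take $\varepsilon_0=\varepsilon_1e^{-c\bar t}$.
\end{proof}

The next proof is the policy improvement argument for Markov decision processes.

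\begin{lemma}
\label{lem:vertex}
Let $\cA(E,u)=cb-V(u)$, with a column $c\ge0$ and a row $b\ge0$. Assume that $-V(u)$ is Metzler with negative column sums and that $bV(u)^{-1}>0$. Assume also that only the $i$th column of $V$ depends on $u$, and does so affinely. Put $\cR(u)=bV(u)^{-1}c$.
\begin{enumerate}
\item[(a)] If $\cR>1$ at every vertex of $\Delta$, then $E$ is repelling.
\item[(b)] If $\cR(u)<1$, then $h\cA(E,u)\le-\varepsilon h$ for some $h>0$ and $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $|\varepsilon|$ the matrix $(V(u)+\varepsilon)^{-1}$ is nonnegative with positive diagonal, and $h_\varepsilon(u)=b(V(u)+\varepsilon)^{-1}>0$.

(a) Take $\varepsilon>0$ with $h_\varepsilon(v)c>1$ at all vertices $v$. Among the vectors $h_\varepsilon(v)$, let $h$ have the smallest $i$th entry. Then $h(V(u)+\varepsilon)=b+a(u)e_i^{\top}$ with $a$ affine, that is,
\[
h=h_\varepsilon(u)+a(u)e_i^{\top}(V(u)+\varepsilon)^{-1}.
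\]
The $i$th entry shows that $a\le0$ at the vertices, hence on $\Delta$. So $h\cA(E,u)\ge(hc-1)b+\varepsilon h\ge\varepsilon h$.

(b) For $h=h_{-\varepsilon}(u)$ with small $\varepsilon>0$ we have $h\cA(E,u)=(hc-1)b-\varepsilon h\le-\varepsilon h$.
\end{proof}

For an autonomous model we shall use the following principle.
\begin{quote}
(P) If the conclusion of Lemma~\ref{lem:pers} holds with $\mathcal C=\Omega$, and $\{E\}$ is the only nonempty compact invariant subset of $\{H\neq0\}$, then $E$ is globally asymptotically stable in $\{H\ne0\}$.
\end{quote}
Indeed, each $\omega$-limit set is such a subset. So is the closure of any orbit whose negative half stays near $E$, and Lemma~\ref{lem:inv}(b) applies.

\section{Analysis of the sub-models}
\label{sec:sub}

Throughout this section, for positive arguments,
\[
g(a)=a-1-\log a\ge0,\qquad K(a,c)=a\log\frac ac-a+c\ge\frac{(a-c)^2}{2\max(a,c)}.
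\]
The last inequality is Taylor's formula in $a$. Auxiliary notation introduced for a proof is local to that proof and its lemmas.

\subsection{HIV-only model}

We consider $n$ infected classes, collected in a column $X$:
\begin{equation}
\label{hiv}
\dot S=\Lambda-J-\mu S,\qquad \dot X=Je_1+MX,\qquad J=\frac SN\,bX .
\end{equation}
Here $N=S+W$, $W=|X|$, and $b\ge0$ is the row of infectivities. The matrix $M$ is Metzler, and its $k$th column sums to $-(\mu+d_k)$, where $d_k\ge0$ is the disease-induced death rate of class $k$. Put
\[
h=b(-M)^{-1},\qquad \cR=he_1 .
\]
Thus $\cR$ is the basic reproduction number, and $hX>0$ means that someone is infectious or can become so. An endemic equilibrium satisfies $X^*=J^*(-M)^{-1}e_1$, $N^*=\cR S^*$ and $\Lambda=J^*+\mu S^*$. It exists exactly when $\cR>1$, and is unique.

The SICA sub-model of \eqref{full} is the case $X=(I_H,A,C_H)^{\top}$, $d=(0,d_A,0)$. There $h>0$, and $\cR$ equals
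\[
R_1=\frac{\beta_2\left(C_3(C_2+\eta_A\rho_1)+\eta_C\phi C_2\right)}{C_1C_2C_3-\alpha_1\rho_1C_3-\omega_1\phi C_2}.
\]

\begin{theorem}
\label{thm:hiv}
If $\cR\le1$, the disease-free equilibrium of \eqref{hiv} is globally asymptotically stable. If $\cR>1$, $n\le3$ and $d_1=\min_kd_k$, the endemic equilibrium is globally asymptotically stable in $\{hX>0\}$. In each case the equilibrium is the only nonempty compact invariant subset of the region concerned.
\end{theorem}

The first assertion is standard. If $\cR\le1$, then $h\dot X=(\cR S/N-1)bX\le-W\,bX/N$. An entire bounded solution with $W\,bX\equiv0$ has $J\equiv0$, and so is the disease-free equilibrium. Lemma~\ref{lem:inv} gives the claim.

Now let $\cR>1$, and let $H$ consist of the classes with $h_k>0$. No other infected class flows into these, and solutions with $H=0$ tend to the disease-free equilibrium. By Lemmas~\ref{lem:vertex} and~\ref{lem:pers} and by (P), it remains to show that a nonempty compact invariant set $\cK\subset\{hX>0\}$ is the endemic equilibrium. We fix such a set.

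On $\cK$ we have $S>0$ and $X(t)=\int_0^\infty e^{Ma}e_1J(t-a)\,da\neq0$. Since $M$ is Metzler and $\cR>0$, we have $be^{Ma}e_1>0$ for all $a>0$. Hence $J>0$ on $\cK$. We choose the unit of population so that
\[
J^*=1,\qquad\text{and thus}\qquad \Lambda=1+\mu S^*>1 .
\]
Adding empty classes with death rate $d_1$, we may assume $n=3$. Put $\bar\mu=\mu+d_1$.

\subsubsection{Reduction to a cycle}

The following change of variables is a version of the unicyclic representation of phase-type distributions \cite{HZ}. Write
\[
M=\begin{pmatrix}-m_0&\mathbf c\\ \mathbf a&B\end{pmatrix}.
\]
The $2\times2$ Metzler matrix $B$ has real eigenvalues $-\gamma_0\le-\gamma_3\le-\bar\mu$, and $B+\gamma_0\ge0$ entrywise. Define $\gamma_1\ge\gamma_2$ by
\[
(s+\gamma_1)(s+\gamma_2)=(s+m_0)(s+\gamma_0)-\mathbf{ca}.
\]
Then $\gamma_1\ge\max(m_0,\gamma_0)$. The quantities
\[
v_1=e_1,\quad v_2=\begin{pmatrix}\gamma_1-m_0\\ \mathbf a\end{pmatrix},\quad
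v_3=\begin{pmatrix}0\\ (B+\gamma_0)\mathbf a\end{pmatrix},\quad
\kappa=\mathbf c(B+\gamma_0)\mathbf a
\]
are nonnegative. Using $(B+\gamma_3)(B+\gamma_0)=0$ one finds
\begin{equation}
\label{cycle}
(M+\gamma_1)v_1=v_2,\qquad(M+\gamma_2)v_2=v_3,\qquad(M+\gamma_3)v_3=\kappa v_1,
\end{equation}
and $\det(s-M)=\prod_{k=1}^3(s+\gamma_k)-\kappa$. As $\det(-M)>0$, also $\gamma_2>0$. Put $T_k=1/\gamma_k$, so that $T_1\le T_2$ and $T_1\le T_3\le1/\bar\mu$.

The linear system
\[
\dot Y_1=J+\kappa Y_3-\gamma_1Y_1,\qquad \dot Y_2=Y_1-\gamma_2Y_2,\qquad \dot Y_3=Y_2-\gamma_3Y_3
\]
has the same characteristic polynomial as $M$, so it is stable. Its bounded solution on $\cK$ is positive, and $X=\sum_k Y_kv_k$ by \eqref{cycle} and uniqueness. Let $Y_k^*$ be the values for $J\equiv1$. Define positive functions $x=Y_2/Y_2^*$, $y=Y_3/Y_3^*$, and define $I$, $q$ as the bounded solutions of
\[
T_1\dot I=J-I,\qquad T_1\dot q=y-q .
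\]
Then $Y_1=T_1I+w_4q$ with $w_4=\kappa T_1Y_3^*$. With $p=T_1/Y_1^*\in(0,1]$,
\[
T_2\dot x=pI+(1-p)q-x,\qquad T_3\dot y=x-y .
\]
For $k=2,3$ let $w_k=|v_k|Y_k^*$ and $\theta_k=Y_k^*\sum_j(d_j-d_1)(v_k)_j\ge0$, and put $\theta=\theta_2+\theta_3$. Then
\begin{equation}
\label{W}
W=T_1I+w_2x+w_3y+w_4q,\qquad \dot W=J-\bar\mu W-\theta_2x-\theta_3y .
\end{equation}
Summing the entries in \eqref{cycle}, and evaluating \eqref{W} at equilibrium, gives
\begin{equation}
\label{flux}
\frac{w_2}{T_2}=\frac{w_3}{T_3}+\bar\mu w_2+\theta_2,\qquad
\frac{w_3}{T_3}=\frac{w_4}{T_1}+\bar\mu w_3+\theta_3,\qquad
\bar\mu T_1+\theta\le1 .
\end{equation}

\subsubsection{Deaths and prevalence}

Write $\xi=x-1$, $\eta=y-1$ and $\zeta=q-1$.

\begin{lemma}
\label{lem:corr}
On $\cK$ one has $(\theta_2\xi+\theta_3\eta)(w_2\xi+w_3\eta+w_4\zeta)/N\succeq0$.
\end{lemma}

\begin{proof}
We may assume $\theta>0$. Then $v_2\ne0$, so $w_2>0$. Put $z=(\theta_2\xi+\theta_3\eta)/\theta$ and $k=w_4/w_2$. By \eqref{flux} and $T_1\le T_2$,
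\begin{equation}
\label{k}
0\le k\le1,\qquad k\theta_2T_3\le(1-k)w_3 .
\end{equation}

\emph{Step 1.} If $T\dot f_1=f_0-f_1$ and $\dot N\ge-N/T$, then
\begin{equation}
\label{weight}
\frac{d}{dt}\frac{Tf_1^2}{N}\le\frac{2f_0f_1-f_1^2}{N}.
\end{equation}
By \eqref{W} and \eqref{flux}, with the maximum taken over those $j\in\{2,3\}$ for which $w_j>0$,
\begin{equation}
\label{Ndot}
\dot N\ge-\Bigl(\bar\mu+\max_j\frac{\theta_j}{w_j}\Bigr)N\ge-\frac N{T_1}.
\end{equation}
Therefore
\begin{equation}
\label{s1}
(2\eta\zeta-\zeta^2)/N\succeq0 .
\end{equation}

\emph{Step 2.} We claim that
\begin{equation}
\label{s2}
(2z\eta-k\eta^2)/N\succeq0 .
\end{equation}
If $\theta_2=0$, then $z=\eta$ and this is clear. Otherwise put $\tau=\theta_2T_3/\theta\le1/\bar\mu$, $\tilde N=N+\theta\tau\eta$ and $\Lambda_1=\Lambda-\theta+d_1S>0$. Since $\tau\dot\eta=z-\eta$,
\[
\dot N=\Lambda_1-\bar\mu N-\theta z,\qquad
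\frac{d\tilde N}{dt}=\Lambda_1-\bar\mu\tilde N-\Bigl(\frac1\tau-\bar\mu\Bigr)(\tilde N-N).
\]
The second equation shows that $\tilde N>0$ on $\cK$. For $K=K(\tilde N,N)$ we get
\[
\dot K=\frac{\theta^2\tau z\eta}{N}-\Lambda_1\,g(\tilde N/N)-\bar\mu K-\Bigl(\frac1\tau-\bar\mu\Bigr)(\tilde N-N)\log\frac{\tilde N}{N}
\le\frac{\theta^2\tau z\eta}{N}-\frac K\tau,
\]
because $(\tilde N-N)\log(\tilde N/N)=K+Ng(\tilde N/N)$. By \eqref{k}, $k\tilde N\le kN+(1-k)w_3y\le N$. Hence $K\ge k\theta^2\tau^2\eta^2/(2N)$, which proves \eqref{s2}. In particular $z\eta/N\succeq0$.

\emph{Step 3.} We claim that
\begin{equation}
\label{s3}
z(w_2\xi+w_3\eta)/N\succeq\tfrac12w_2z^2/N .
\end{equation}
If $\theta_2w_3\ge\theta_3w_2$, then $\theta_2>0$, and \eqref{s3} follows from Step 2 and
\[
w_2\xi+w_3\eta=\frac{\theta}{\theta_2}w_2z+\Bigl(w_3-\frac{\theta_3}{\theta_2}w_2\Bigr)\eta .
\]
Otherwise the maximum in \eqref{Ndot} is attained at $j=3$, so $\dot N\ge-N/T_3$. Since $|\xi-z|\le|\xi-\eta|$, inequality \eqref{weight} gives
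\[
(2z\xi-z^2)/N\ge(2\xi\eta-\eta^2)/N\succeq0,
\]
and \eqref{s3} follows again.

By \eqref{s3}, it suffices to show that $(z^2+2kz\zeta)/N\succeq0$. This follows from \eqref{s1}, \eqref{s2} and the identity
\[
z^2+2kz\zeta=k(2z\eta-k\eta^2)+k^2(2\eta\zeta-\zeta^2)+\bigl(z-k(\eta-\zeta)\bigr)^2 .\qedhere
\]
\end{proof}

\subsubsection{Global stability of the endemic equilibrium}

Lemma~\ref{lem:corr} leaves out the term $T_1I$ of $W$. We deal with it by moving part of it into the susceptible class. Let
\[
G=G(I)=\begin{cases}I-1,&I\le1,\\ \log I,&I\ge1,\end{cases}
\qquad U=S+T_1G,\qquad m=J-G'(I)(J-I).
\]
Then $\dot U=1-m-\mu(S-S^*)$. Since $\frac d{dt}(S+T_1I)\ge\Lambda-(S+T_1I)/T_1$, we have $S+T_1I\ge\Lambda T_1>T_1$ on $\cK$. Therefore $0<U\le S+T_1I\le N$. Put
\[
\varrho=\frac JI,\qquad \sigma=\frac{N}{\cR S},\qquad \ell=\frac US,\qquad \tilde\sigma=\frac\sigma\ell,\qquad
\Phi=J(\sigma-1)-\log\sigma+g(\varrho).
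\]

\begin{lemma}
\label{lem:point}
At every point of $\cK$,
\[
\Phi-(m-1)\log\tilde\sigma\ \ge\ \max\left\{\frac{Sg(\ell)}{T_1},\ \frac{T_1G^2}{N},\ \frac{T_1(I-1-G)}{N}\right\}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the left-hand side, and note that $T_1G=S(\ell-1)$.

If $I\le1$, then $m=I$, $\ell\le1$, and the third entry is zero. Moreover
\[
\Gamma=Ig(\varrho\sigma)+(1-I)g(\varrho)+G\log\ell\ge\frac S{T_1}(\ell-1)\log\ell .
\]
For $\ell\le1$, the product $(\ell-1)\log\ell$ is at least $g(\ell)$ and at least $(\ell-1)^2$. This gives the first two bounds.

If $I>1$, then $m-1=\varrho(I-1)$. Put $\vartheta=1-1/\ell=T_1G/U\in(0,1)$. Using $1+\log a\le a$ twice,
\begin{align*}
\Gamma&=I\varrho\sigma-\varrho(I-1)(1+\log\tilde\sigma)-1-\log(\varrho\sigma)\\
&\ge\varrho\sigma\bigl(1+\vartheta(I-1)\bigr)-1-\log(\varrho\sigma)\ \ge\ \log\bigl(1+\vartheta(I-1)\bigr).
\end{align*}
By concavity, $\Gamma\ge\vartheta\log I=T_1G^2/U$. This gives the second bound. It also gives the first, since $Sg(\ell)\le S(\ell-1)^2/\ell=T_1^2G^2/U$. Finally, $\log(1+a)\ge a/(1+a)$ yields
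\[
\Gamma\ge\frac{T_1G(I-1)}{S+T_1GI}\ge\frac{T_1g(I)}{S+T_1I}\ge\frac{T_1(I-1-G)}{N},
\]
where the middle step uses $g(I)\le G(I-1)$ and $g(I)\le I-1$; here $G(I-1)$ is the product of $G$ and $I-1$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:hiv}]
If positive functions satisfy $T\dot f_1=f_0-f_1$, then
\[
T\frac d{dt}g(f_1)=g(f_0)-g(f_1)-g(f_0/f_1).
\]
Together with the convexity of $g$, this gives
\[
g(q)\preceq g(y)\preceq g(x)\preceq pg(I)+(1-p)g(q),\qquad g(J)-g(\varrho)\simeq g(I).
\]
As $p>0$, each of $g(q)$, $g(y)$, $g(x)$ is $\preceq g(I)$. Now $J\sigma=bX/bX^*$ is a convex combination of $I,x,y,q$ with constant weights. Hence
\begin{equation}
\label{upper}
\Phi=g(J\sigma)-g(J)+g(\varrho)\preceq0 .
\end{equation}

For a bound in the other direction, write
\[
\dot N=-Z-\mu(N-N^*),\qquad Z=d_1(W-W^*)+\theta_2\xi+\theta_3\eta .
\]
Using $N/\cR=S\sigma$, $U=S\ell$ and $N^*U/N=S^*/\tilde\sigma$, we obtain
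\begin{equation}
\label{entropy}
\begin{split}
\frac d{dt}K\Bigl(U,\frac N\cR\Bigr)&=-\dot U\log\tilde\sigma+\Bigl(\frac1\cR-\frac UN\Bigr)\dot N\\
&=(m-1)\log\tilde\sigma-Z\Bigl(\frac1\cR-\frac UN\Bigr)-\mu\bigl[Sg(\sigma)-Sg(\ell)+S^*g(1/\tilde\sigma)\bigr].
\end{split}
\end{equation}
Furthermore,
\[
\frac1\cR-\frac UN=\frac{W-W^*-T_1G}{N}+W^*\Bigl(\frac1N-\frac1{N^*}\Bigr),\qquad
Z\Bigl(\frac1N-\frac1{N^*}\Bigr)\simeq\frac{\mu(N-N^*)^2}{NN^*},
\]
and $W-W^*-T_1G=T_1(I-1-G)+w_2\xi+w_3\eta+w_4\zeta$. We have
\[
(W-W^*)(W-W^*-T_1G)\ge-T_1^2G^2,\qquad \theta_2\xi+\theta_3\eta\ge-\theta,\qquad I-1-G\ge0 .
\]
So Lemma~\ref{lem:corr} gives
\[
Z\,\frac{W-W^*-T_1G}{N}\succeq-\frac{d_1T_1^2G^2}{N}-\frac{\theta T_1(I-1-G)}{N}.
\]
Put $\mathcal D=\mu Sg(\sigma)+\mu W^*(N-N^*)^2/(NN^*)$. From \eqref{entropy} we conclude that
\[
(m-1)\log\tilde\sigma\succeq\mathcal D-\mu T_1\frac{Sg(\ell)}{T_1}-d_1T_1\frac{T_1G^2}{N}-\theta\,\frac{T_1(I-1-G)}{N}.
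\]
The weights $\mu T_1$, $d_1T_1$ and $\theta$ have sum at most one by \eqref{flux}. Lemma~\ref{lem:point} therefore yields $\Phi\succeq\mathcal D$, and $\mathcal D\preceq0$ by \eqref{upper}.

If $\mathcal D$ vanishes along an entire solution in $\cK$, then $N\equiv N^*$ and $S\equiv S^*$. Hence $J\equiv1$ and $X\equiv X^*$. Lemma~\ref{lem:inv}(a) completes the proof.
\end{proof}

\subsubsection{Instability with four or more classes}

The classical staged-progression model \cite{HLS} is the case of \eqref{hiv} whose only transitions are $1\to2\to\dots\to n$, with $d_1=\dots=d_{n-1}=0$.

\begin{theorem}
\label{thm:hopf}
For every $n\ge4$, the staged-progression model with $b>0$ has parameter values for which the endemic equilibrium is unstable, and parameter values for which there is a nonconstant positive periodic solution.
\end{theorem}

\begin{proof}
Let $P(s)$ be the sum of the entries of $(s-M)^{-1}e_1$, and let $a(s)=b(s-M)^{-1}e_1/\cR$. The Jacobian at the endemic equilibrium is a rank-one perturbation of $\operatorname{diag}(-\mu,M)$. Its characteristic polynomial is $(s+\mu)\det(s-M)\,\chi(s)$, where
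\[
\chi(s)=1-a(s)+\frac{\cR-1}{\cR P(0)}\left(P(s)+\frac{\cR-1}{s+\mu}\right).
\]
Let $T>0$ be small and $\mu=T$. Give classes $2,3,4$ the total exit rate $1$, and all other infected classes the total exit rate $1/T$. Take $b$ proportional to $(1,T^3,\dots,T^3)$, scaled so that $1-1/\cR=cTP(0)$, with $c$ near $8/3$.

Then $a(s)=(1+Ts)^{-1}+O(T^2)$ and $\cR-1=O(T)$. As $T\to0$,
\[
\frac{\chi(s)}{T}\longrightarrow s+c\sum_{j=1}^3\frac1{(1+s)^j}=\frac{s(1+s)^3+c(s^2+3s+3)}{(1+s)^3},
\]
locally uniformly for $s\ne0,-1$, together with the derivatives in $s$ and $c$. At $c=8/3$ the numerator equals $(s^2+3)(s^2+3s+8/3)$. The root $s=i\sqrt3$ is simple, and $ds/dc=9/(2-18s)$ has positive real part.

So for each small $T$ a simple pair of eigenvalues crosses the imaginary axis with positive speed, at some $c$ near $8/3$ and at points $\pm i\omega$ near $\pm i\sqrt3$. This proves instability for slightly larger $c$.

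Zero is not an eigenvalue, since $\chi(0)>0$. On the imaginary axis $\chi(s)/T=s/(1+Ts)+O(1)$ uniformly. Hence imaginary eigenvalues stay bounded as $T\to0$, and can accumulate only at $0$ and $\pm i\sqrt3$. Thus no integer multiple of $i\omega$ other than $\pm i\omega$ is an eigenvalue. A simple, transversal, nonresonant crossing produces periodic solutions arbitrarily near the equilibrium, by the Hopf bifurcation theorem \cite{CR}.
\end{proof}

The mechanism, a short infectious stage followed by three long and nearly noninfectious ones, is that of the cyclic models of Hethcote, Stech and van den Driessche \cite{HSD}; see also \cite{TC}.

\subsection{TB-only model}

Without HIV, system \eqref{full} becomes
\begin{equation}
\label{tb}
\begin{cases}
\dot S=\Lambda-(\lambda_T+\mu)S,\\
\dot L_T=\lambda_T(S+\beta_1'R)-C_4L_T,\\
\dot I_T=k_1L_T-C_5I_T,\\
\dot R=\tau_1L_T+\tau_2I_T-(\beta_1'\lambda_T+\mu)R,
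\end{cases}
\end{equation}
with $\lambda_T=\beta_1I_T/N$. Its basic reproduction number is $R_2=\beta_1k_1/(C_4C_5)$.

\begin{theorem}
\label{thm:tb}
Let $0\le\beta_1'\le1$ and $d_T\ge0$. If $R_2\le1$, the disease-free equilibrium of \eqref{tb} is globally asymptotically stable. If $R_2>1$, there is a unique endemic equilibrium, and it is globally asymptotically stable in $\{L_T+I_T>0\}$. In each case the equilibrium is the only nonempty compact invariant subset of the region concerned.
\end{theorem}

\begin{proof}
If $R_2\le1$, then $\frac d{dt}(k_1L_T+C_4I_T)\le-C_4C_5I_T^2/N$, and Lemma~\ref{lem:inv} applies.

Let $R_2>1$. Freezing $\lambda_T=\lambda>0$ gives a stable linear system, at whose equilibrium
\[
\frac{\beta_1I_T}{\lambda N}=R_2\frac{S+\beta_1'R}{N}.
\]
This quantity tends to $R_2$ as $\lambda\to0$ and is at most $\beta_1/\lambda$. So it equals one for some $\lambda$, which gives an endemic equilibrium. We mark its coordinates with $\circ$.

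By Lemmas~\ref{lem:vertex} and~\ref{lem:pers} with $H=(L_T,I_T)^{\top}$, and by (P), it suffices to show that a nonempty compact invariant set $\cK\subset\{H\ne0\}$ equals this equilibrium. On $\cK$ the variables $S$, $L_T$, $I_T$ are positive. Let $s$, $L$, $I$, $n$ be $S$, $L_T$, $I_T$, $N$ divided by their equilibrium values, and put
\[
\varrho=\frac LI,\qquad v=\frac{L_T+I_T}{N},\qquad \xi_1=\frac sn,\qquad \xi_2=\frac{1-v}{1-v^\circ}.
\]
Since $S+\beta_1'R=(1-\beta_1')S+\beta_1'(S+R)$, there are constants $\vartheta_1,\vartheta_2\ge0$ with sum one such that
\begin{equation}
\label{tbn}
\begin{aligned}
\dot L&=C_4\bigl[I(\vartheta_1\xi_1+\vartheta_2\xi_2)-L\bigr],& \dot I&=C_5(L-I),\\
\dot s&=a(1-I\xi_1)+\mu(1-s),& \dot n&=b(1-I)+\mu(1-n).
\end{aligned}
\end{equation}
Here $a=\beta_1I_T^\circ/N^\circ$ and $b=d_TI_T^\circ/N^\circ$. We have $a>b$, because $R_2>1$ implies $\beta_1>d_T$.

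Differentiating $I$ and $\log I$ shows that $L\simeq I$ and $\varrho\simeq1$. Differentiating $g(L)$ then gives
\begin{equation}
\label{split}
\vartheta_1B_1+\vartheta_2B_2\simeq0,\qquad B_j=I(\xi_j-1)+1-\xi_j/\varrho .
\end{equation}
We estimate $B_1$ and $B_2$ separately.

\emph{Estimate of $B_1$.} We have $1-\xi_1/\varrho\le\log\varrho-\log\xi_1\preceq-\log\xi_1$. By \eqref{tbn},
\begin{align*}
\frac d{dt}\bigl[n\,g(\xi_1)\bigr]&=(1-1/\xi_1)\dot s-\dot n\log\xi_1\\
&=-(a-b)\bigl[I(\xi_1-1)-\log\xi_1\bigr]-(a+\mu)g(1/\xi_1)-(bI+\mu n)g(\xi_1).
\end{align*}
Since $a+\mu>a-b>0$,
\begin{equation}
\label{B1}
B_1\preceq-g(1/\xi_1).
\end{equation}

\emph{Estimate of $B_2$.} Put $\iota=I-1$. From $1/\varrho\ge2-\varrho$ and $\varrho\simeq1$,
\[
-(1-v^\circ)B_2\succeq\iota(v-v^\circ)+(\varrho-1)v .
\]
With $l=L_T^\circ/N^\circ<v^\circ$ we have $v=I[v^\circ+l(\varrho-1)]/n$, and $I(\varrho-1)=\dot I/C_5$. Integration by parts gives
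\begin{align*}
\iota(v-v^\circ)&\simeq v^\circ\frac{\iota^2}{n}+v^\circ\frac{\iota(1-n)}{n}+\frac{l\,\iota^2\dot n}{2C_5n^2},\\
(\varrho-1)v&\ge\frac{v^\circ\dot I}{C_5n}\simeq\frac{v^\circ\iota\dot n}{C_5n^2}=\frac{v^\circ}{C_5n^2}\bigl[-b\iota^2+\mu\iota(1-n)\bigr].
\end{align*}
For $j=1,2$ we have $\iota(1-n)/n^j\succeq0$. Indeed, $n\equiv1$ on $\cK$ if $b=0$, and otherwise $b\iota(1-n)/n^j\simeq\mu(1-n)^2/n^j$. Thus
\[
-(1-v^\circ)B_2\succeq\frac{\iota^2}{n}\left[v^\circ\Bigl(1-\frac b{C_5n}\Bigr)+\frac{l\dot n}{2C_5n}\right].
\]
Let $\nu=\Lambda/N=(b+\mu)/n$. The inequality $\dot N\ge\Lambda-C_5N$ gives both $\nu\le C_5$ on $\cK$ and $\dot n/n\ge\nu-C_5$. The bracket is therefore at least
\[
\Bigl(v^\circ-\frac l2\Bigr)\Bigl(1-\frac\nu{C_5}\Bigr)+\frac{\mu v^\circ}{C_5n}\ge\frac{\mu v^\circ}{C_5n}.
\]
Hence $B_2\preceq-c\,\iota^2/n^2$ for a constant $c>0$.

Together with \eqref{split} and \eqref{B1}, this gives $\vartheta_1g(1/\xi_1)+c\,\vartheta_2\iota^2/n^2\preceq0$. If this function vanishes along an entire solution, then $I\equiv1$ or $s\equiv n$. In the second case \eqref{tbn} gives $(a-b)(1-I)\equiv0$, so again $I\equiv1$. Then $L\equiv1$, and boundedness forces $n\equiv1$ and $s\equiv1$. Lemma~\ref{lem:inv}(a) completes the proof.
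\end{proof}

\section{Analysis of the full model}
\label{sec:full}

The individuals carrying HIV and those carrying TB form the vectors
\[
\bH=(I_H,A,C_H,L_{TH},I_{TH},R_H,A_T)^{\top},\qquad \bT=(L_T,I_T,L_{TH},I_{TH},A_T)^{\top}.
\]
Each satisfies a linear equation with a Metzler matrix, obtained by expanding its own force of infection and keeping the other one as a coefficient. Both contain $I_{TH}$, so the controls have no effect when either vanishes.

Let $E_0$ be the disease-free equilibrium. Let $E_H$ be the endemic equilibrium of the SICA sub-model if $R_1>1$, and $E_0$ otherwise. Let $E_T$ be the endemic equilibrium of \eqref{tb} if $R_2>1$, and $E_0$ otherwise. We mark values at $E_H$ with $*$ and values at $E_T$ with $\circ$.

At $E_H$ the matrix of $\bT$ has the form required in Lemma~\ref{lem:vertex}, with $b=\beta_1(0,1,0,1,1)$ and $c=(S^*,0,0,\psi I_H^*,0)^{\top}/N^*$. The resulting invasion number of TB is
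\begin{equation}
\label{RT}
\cR_T(u)=\frac{\beta_1}{N^*}\left[\frac{k_1S^*}{C_4}\,\frac{1+\delta\lambda_H^*D(u)}{C_5+\delta\lambda_H^*}+\psi I_H^*D(u)\right],
\qquad D(u)=\frac{C_8+u_0\rho_2}{C_7C_8-u_0\rho_2\alpha_2}.
\end{equation}
Likewise, the invasion number of HIV at $E_T$ is
\[
\cR_H(u)=\frac{\beta_2}{N^\circ}(1,\eta_A,\eta_C,1,1,1,\eta_A)\,V(u)^{-1}\,(S^\circ+R^\circ,0,0,0,\delta I_T^\circ,0,0)^{\top},
\]
where
\[
V(u)=\left(\begin{smallmatrix}
C_1+\psi\lambda_T^\circ&-\alpha_1&-\omega_1&0&0&0&0\\
-\rho_1&C_2&0&0&0&-\omega_2&0\\
-\phi&0&C_3&-r\tau_3&-u_1\rho_2&0&0\\
0&0&0&C_6&0&-\beta_2'\lambda_T^\circ&0\\
-\psi\lambda_T^\circ&0&0&-k_2&C_7&0&-\alpha_2\\
0&0&0&-(1-r)\tau_3&-u_2\rho_2&C_9+\beta_2'\lambda_T^\circ&0\\
0&0&0&0&-u_0\rho_2&0&C_8
\end{smallmatrix}\right).
\]
In both cases $bV(u)^{-1}>0$, because every class is infectious or leads to an infectious class. Evaluated at $E_0$, the two formulas give $R_2$ and $R_1$, respectively. Define
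\[
\mathcal I=\min\bigl\{\cR_T(v),\ \cR_H(v)\ :\ v\text{ is a vertex of }\Delta\bigr\}.
\]
For the control set of \cite{ST}, this is the least of six numbers.

\begin{theorem}
\label{thm:full}
Consider \eqref{full} under the assumptions of Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] If $\mathcal I>1$, there is $\varepsilon>0$ such that
\[
\liminf_{t\to\infty}|\bH(t)|\ge\varepsilon\quad\text{and}\quad\liminf_{t\to\infty}|\bT(t)|\ge\varepsilon
\]
for every admissible control and every solution with $\bH(0)\ne0$ and $\bT(0)\ne0$.
\item[(b)] If $\cR_T(u)<1$ for some $u\in\Delta$, then $E_H$ is locally asymptotically stable under the constant control $u$. If $\cR_H(u)<1$, the same holds for $E_T$. In particular, if $\mathcal I<1$, a constant control at a vertex of $\Delta$ eliminates one of the diseases from a nonempty open set of positive initial states.
\end{enumerate}
\end{theorem}

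\begin{proof}
On $\{\bH=0\}$ the system is \eqref{tb}. On $\{\bT=0\}$ we have $\dot R\le-\mu R$ and $\dot R_H\le-\mu R_H$. Hence every negative half-orbit in $\Omega\cap\{\bT=0\}$, and so every $\omega$-limit set there, belongs to the SICA sub-model.

(a) Suppose first that $R_1>1$. By Theorem~\ref{thm:tb}, solutions with $\bH=0$ tend to $E_0$ or $E_T$. Both are repelling for $\bH$ by Lemma~\ref{lem:vertex}. Lemma~\ref{lem:pers} gives $\varepsilon_1>0$ such that $\liminf|\bH|\ge2\varepsilon_1$ whenever $\bH(0)\neq0$.

Let $\mathcal C=\Omega\cap\{|\bH|\ge\varepsilon_1\}$. For a solution starting in $\mathcal C\cap\{\bT=0\}$, the $\omega$-limit set is a compact invariant set of the SICA sub-model on which $\bH\ne0$. By Theorem~\ref{thm:hiv} it is $\{E_H\}$. This equilibrium is repelling for $\bT$, and Lemma~\ref{lem:pers} gives the bound for $|\bT|$.

If $R_1\le1$, then $E_H=E_0$ and $R_2=\cR_T>1$. Solutions with $\bT=0$ tend to $E_0$ by Theorem~\ref{thm:hiv}, and $E_0$ is repelling for $\bT$. So Lemma~\ref{lem:pers} gives a bound $\liminf|\bT|\ge2\varepsilon_1$. Solutions starting with $|\bT|\ge\varepsilon_1$ and $\bH=0$ tend to $E_T$ by Theorem~\ref{thm:tb}, and $E_T$ is repelling for $\bH$. A second application of Lemma~\ref{lem:pers} gives the bound for $|\bH|$.

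(b) Let $\cR_T(u)<1$. By Lemma~\ref{lem:vertex}(b), $\frac d{dt}h\bT\le-\frac\varepsilon2h\bT$ in a small compact neighborhood of $E_H$. A negative half-orbit in this neighborhood is bounded, so it has $\bT\equiv0$ and belongs to the SICA sub-model. By Theorem~\ref{thm:hiv} its forward continuation tends to $E_H$. The closure of the whole orbit is then a compact invariant subset of the region in that theorem, and so equals $\{E_H\}$. Lemma~\ref{lem:inv}(b) applies. The proof for $E_T$ is the same, using Theorem~\ref{thm:tb}.
\end{proof}

\section{Numerical example and discussion}
\label{sec:num}

Take the parameter values in Table~2 of \cite{ST}, with $\beta_2=0.1$. Then $R_1\approx4.90$ and $R_2\approx0.178\,\beta_1$. At $E_H$ one finds $S^*/N^*\approx0.204$, $I_H^*/N^*\approx0.0741$ and $\lambda_H^*\approx0.0725$. Formula \eqref{RT} gives
\[
\cR_T\approx0.223\,\beta_1\ \text{ for }u=(0.1,0.3),\qquad
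\cR_T\approx0.115\,\beta_1\ \text{ for }u_1+u_2=0.95 .
\]
The first pair of controls is the baseline treatment of \cite{ST}.

For $\beta_1=5$ we have $R_2\approx0.89$, so TB alone dies out and $\cR_H=R_1$. Under the baseline treatment $\cR_T\approx1.11$, and Theorem~\ref{thm:full}(a), with $\Delta$ a single point, shows that both diseases persist. Treating $95\%$ of $I_{TH}$ lowers $\cR_T$ to about $0.57$ and makes the TB-free equilibrium $E_H$ locally stable. The number $\max\{R_1,R_2\}$ is the same in both situations.

\section{Final comments and future work}
\label{sec:end}

Theorem~\ref{thm:hiv} assumes that the entry class has the lowest mortality. This is natural for HIV, but we do not know whether it is needed. Theorem~\ref{thm:full} leaves out the case $\mathcal I=1$, and its part (b) is local. It also does not say whether solutions converge when both diseases persist. Uniqueness and stability of a coexistence equilibrium of \eqref{full} are the next questions to address.

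\end{document}
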